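# A Short Proof of the Oracle Inequality for Adaptive Monotone Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Foster and Stine showed that when $p$ regression coefficients have Gaussian priors with ordered variances, the monotone empirical Bayes estimator comes within $4\sqrt{2/p}\,\sigma^2$ of the oracle Bayes risk. We prove this theorem from two elementary facts: i) the marginal likelihood cannot increase along one explicit feasible line segment; ii) the maximum of a linear form over monotone weights obeys a one-step recursion. The argument uses neither the Pool-Adjacent-Violators algorithm, nor unbiased risk estimation, nor a martingale inequality, and it lowers the bound to $\sqrt{2/p}\,\sigma^2$. The same two facts give their theorem for unordered variances, with half the original constant.

## 1 INTRODUCTION

Regression features often come ranked by their likely importance, as principal components do. A natural way to use the ranking is to shrink later coefficients more than earlier ones and let the data decide by how much. We work with the linear model

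$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad X^TX=I_p, \tag{1}$$

where $\sigma^2>0$ is known. Ma et al. [2015] give the coefficients Gaussian priors with decreasing variances and estimate these variances by maximum marginal likelihood. Their main result (Theorem 3.1 there) is that the plug-in estimator exceeds the risk of the oracle Bayes rule by at most $4\sqrt{2/p}\,\sigma^2$, uniformly over all ordered variances.

Monotone shrinkage has a long history. Ordered prior variances appear in Deaton [1980]; see Datta et al. [2025] for a recent account. Beran and Dümbgen [1998] and Xie et al. [2012] choose monotone shrinkage factors by minimizing an estimate of risk, and show that this estimate is uniformly close to the loss. Ghosh et al. [2025] use localization to obtain faster rates for related classes of estimators. Our concern here is the proof of the explicit bound above, and we do not claim that its rate is optimal.

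The proof of Ma et al. [2015] has two parts. The first identifies the likelihood maximizer with the minimizer of Stein's unbiased risk estimate (SURE). It solves both problems with the Pool-Adjacent-Violators (PAV) algorithm, which takes an induction over pooled blocks and a limit with auxiliary coordinates to enforce nonnegativity. The second part compares SURE with the loss, uniformly over data-dependent monotone rules. Following Li [1985] and Xie et al. [2012], it reduces the difference to partial sums of centered chi-squared variables and applies Doob's $L^2$ inequality.

In this paper, we never solve the optimization problem and never estimate the risk. The excess Bayes risk is an expected sum of squares, and one directional derivative of the likelihood bounds that sum by a linear form with monotone weights. Such a form also appears at the end of the earlier proof. We bound it by an exact recursion, which replaces both the reduction to partial sums and Doob's inequality.

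The tools have classical sources. The recursion is that of Lindley [1952], and squaring it is the device of Kingman [1962]. The resulting bound is a special case of an inequality of Dubins and Schwarz [1988]. It is also well known that different criteria can share an isotonic solution (Robertson et al. [1988]). Our contribution is the segment that gives the needed inequality directly from the likelihood, and the short proof that results. None of these earlier results is assumed.

Section 2 defines the estimator and states its first-order inequality. Section 3 derives the equivalence with SURE and the two oracle inequalities. Section 4 concludes, and the Appendix proves the two lemmas.

## 2 ADAPTIVE MONOTONE SHRINKAGE

### 2.1 Model Formulation

In model (1), let the $\beta_i\sim N(0,\sigma_i^2)$ be independent of each other and of $\epsilon$. The **order assumption** is

$$\sigma_1^2\ge\cdots\ge\sigma_p^2\ge0. \tag{2}$$

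The Bayes risk of an estimator $\delta=\delta(Y)$ is $R(\delta)=\frac1pE\|\delta-\beta\|^2$, where the expectation is over both $\beta$ and $\epsilon$. Dividing $Y$ and $\beta$ by $\sigma$ divides every risk by $\sigma^2$. We therefore take $\sigma=1$ in all formulas and proofs, and restore $\sigma^2$ in the statements of the risk bounds.

Let $y=X^TY$ be the least squares estimator. For $a\in[0,1]^p$, define the shrinkage estimator $\beta^a$ by $\beta^a_i=(1-a_i)y_i$. We call $\beta^a$ a **monotone shrinkage estimator** if $a$, which may depend on $Y$, lies in

$$K_p=\{a:0\le a_1\le\cdots\le a_p\le1\}.$$

This family contains every rule $\frac{\lambda_i}{1+\lambda_i}y_i$ with $\lambda_1\ge\cdots\ge\lambda_p\ge0$, as one sees by taking $a_i=1/(1+\lambda_i)$.

Put $a_i^*=1/(1+\sigma_i^2)$, so that (2) says $a^*\in K_p$. Whether or not (2) holds, the $y_i$ are independent $N(0,1/a_i^*)$ variables. Hence

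$$\xi_i=1-a_i^*y_i^2$$

are independent with mean $0$ and variance $2$. The oracle Bayes rule is $\beta^*=E[\beta\mid Y]=\beta^{a^*}$. Since $\beta-\beta^*$ is orthogonal to every square-integrable function of $Y$, any data-dependent $a\in[0,1]^p$ satisfies

$$R(\beta^a)-R(\beta^*)=\frac1pE\sum_{i=1}^py_i^2(a_i-a_i^*)^2. \tag{3}$$

### 2.2 Maximum Marginal Likelihood Estimator

The maximum marginal likelihood estimator (MMLE) $\hat\lambda$ of the prior variances minimizes

$$L(\lambda)=\sum_{i=1}^p\left(\log(1+\lambda_i)+\frac{y_i^2}{1+\lambda_i}\right)\quad\text{subject to }\lambda_1\ge\cdots\ge\lambda_p\ge0. \tag{4}$$

A minimizer exists because $L$ is continuous and tends to infinity with $\lambda_1$. It is unique because $L$ is strictly convex in the variables $1/(1+\lambda_i)$, which range over a convex set. Write $\hat a_i=1/(1+\hat\lambda_i)$, so that $\hat a\in K_p$. The estimator of Ma et al. [2015] is $\hat\beta=\beta^{\hat a}$.

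We need only the following property of $\hat a$.

**Lemma 2.1.** *For every $y$ and every $a\in K_p$,*

$$\sum_{i=1}^p(\hat a_i-a_i)(\hat a_iy_i^2-1)\le0.$$

## 3 ORACLE RISK PROPERTIES

### 3.1 The MMLE Also Minimizes SURE

Ma et al. [2015] state their theorems for $\hat\beta_{SURE}$, the monotone shrinkage estimator that minimizes

$$SURE(a)=\frac1p\sum_{i=1}^p(a_i^2y_i^2-2a_i+1).$$

Our risk bounds do not use SURE. The next proposition only confirms that they apply under either definition of the estimator.

**Proposition 3.1.** $\hat\beta_{SURE}=\hat\beta$.

*Proof:* For $a\in K_p$, expanding the square and applying Lemma 2.1 gives

$$p\,[SURE(a)-SURE(\hat a)]=\sum_iy_i^2(a_i-\hat a_i)^2-2\sum_i(\hat a_i-a_i)(\hat a_iy_i^2-1)\ge\|\beta^a-\hat\beta\|^2.$$

So $\hat a$ minimizes SURE, and every minimizer gives the same estimate. □

### 3.2 Oracle Property under the Order Assumption

The second lemma controls sums with monotone weights, however the weights depend on the data.

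**Lemma 3.1.** *If $\xi_1,\dots,\xi_p$ are independent with mean $0$ and variance $2$, then*

$$E\max_{a\in K_p}\sum_{i=1}^pa_i\xi_i\le\sqrt{2p}.$$

**Theorem 3.1.**

$$\sup_{\sigma_1^2\ge\cdots\ge\sigma_p^2\ge0}\left(R(\hat\beta)-R(\beta^*)\right)\le\sqrt{\frac2p}\,\sigma^2.$$

*Proof:* Under (2), Lemma 2.1 applies with $a=a^*$. Since $y_i^2(\hat a_i-a_i^*)=(\hat a_iy_i^2-1)+\xi_i$, it gives

$$\sum_iy_i^2(\hat a_i-a_i^*)^2\le\sum_i(\hat a_i-a_i^*)\xi_i\le\max_{a\in K_p}\sum_ia_i\xi_i-\sum_ia_i^*\xi_i.$$

Take expectations. The left side becomes $p\,[R(\hat\beta)-R(\beta^*)]$ by (3). The last sum has mean zero, and Lemma 3.1 bounds the expected maximum by $\sqrt{2p}$. □

**Remark 3.1.** *This is Theorem 3.1 of Ma et al. [2015], under the same hypotheses, with the constant $4$ replaced by $1$. It holds for every $p\ge1$, and the prior variances may be zero, tied or arbitrarily large.*

### 3.3 Oracle Property for Unordered Variances

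When (2) fails, $a^*$ lies outside $K_p$. We then apply Lemma 2.1 to the competing rule.

**Theorem 3.2.** *For arbitrary $\sigma_1^2,\dots,\sigma_p^2\ge0$ and every data-dependent $a\in K_p$,*

$$R(\hat\beta)-R(\beta^a)\le4\sqrt{\frac2p}\,\sigma^2.$$

*Proof:* Use $u^2-v^2\le2(u-v)u$ with $u=\hat a_i-a_i^*$ and $v=a_i-a_i^*$. Then (3) and Lemma 2.1 give

$$
\begin{aligned}
p\,[R(\hat\beta)-R(\beta^a)]&\le2E\sum_i(\hat a_i-a_i)\left[(\hat a_iy_i^2-1)+\xi_i\right]\\
&\le2E\sum_i\hat a_i\xi_i+2E\sum_ia_i(-\xi_i).
\end{aligned}\tag{5}
$$

By Lemma 3.1, applied to $\xi$ and to $-\xi$, each expectation on the last line is at most $\sqrt{2p}$. □

If $a$ does not depend on the data, the last term of (5) vanishes, and we obtain the following.

**Corollary 3.1.** *For arbitrary $\sigma_1^2,\dots,\sigma_p^2\ge0$ and every fixed $a\in K_p$,*

$$R(\hat\beta)-R(\beta^a)\le2\sqrt{\frac2p}\,\sigma^2.$$

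**Remark 3.2.** *The corresponding constants in Theorem 3.2 and Corollary 3.2 of Ma et al. [2015] are $8$ and $4$.*

## 4 CONCLUSIONS

We have derived the oracle properties of adaptive monotone shrinkage from one derivative and one recursion. Each step rests on a closure property of monotone sequences. Sums and products of nonnegative decreasing sequences are decreasing, which gives Lemma 2.1. Rescaling preserves monotonicity, which gives Lemma 3.1. The PAV algorithm remains the way to compute the estimator, but its block structure is not needed for these risk bounds.

## 5 APPENDIX

### 5.1 Proof of Lemma 2.1

For $0\le t\le1$, let

$$\lambda_i(t)=(1-ta_i)\hat\lambda_i+t(1-a_i).$$

The sequences $1-ta_i$, $\hat\lambda_i$ and $1-a_i$ are nonnegative and nonincreasing in $i$, so $\lambda(t)$ is feasible in (4). Also $\lambda(0)=\hat\lambda$ and

$$1+\lambda_i(t)=\frac{1+t(\hat a_i-a_i)}{\hat a_i}.$$

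Because $\hat\lambda$ minimizes $L$,

$$0\le\frac{d}{dt}L(\lambda(t))\Big|_{t=0^+}=\sum_{i=1}^p(\hat a_i-a_i)(1-\hat a_iy_i^2).\qquad\square$$

### 5.2 Proof of Lemma 3.1

Let $M_0=0$ and $M_k=\max_{a\in K_k}\sum_{i=1}^ka_i\xi_i$. Once $a_k=s$ is fixed, $(a_1,\dots,a_{k-1})$ ranges over $sK_{k-1}$. Therefore

$$M_k=\max_{0\le s\le1}s\,(M_{k-1}+\xi_k)=(M_{k-1}+\xi_k)_+.$$

Since $\xi_k$ has mean zero and is independent of $M_{k-1}$,

$$EM_k^2\le E(M_{k-1}+\xi_k)^2=EM_{k-1}^2+2.$$

Hence $(EM_p)^2\le EM_p^2\le2p$. □
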